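# Optimal or Robust: The Regret Frontier of Learning by Lottery with Anonymous Repeat Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Menus of lotteries reduce the regret of learning to price one item over $T$ visits from order $T^{2/3}$ to order $\sqrt T$, provided that buyers do not return or can be recognized. We study what happens when they return anonymously. Valuations are iid and the seller commits to a policy. Buyers know the valuation distribution, see past menus and choices, and play an equilibrium. Each repeat buyer makes at most $k$ visits in expectation.

Let $k\ge1$ and $\sqrt T\le A\le\min\{k^{1/3}T^{2/3},T/k\}$. We prove that every policy with regret at most $A$ against one-time buyers has regret $\Omega(T\sqrt{k/A})$ against repeat buyers, however large its menus. We give a policy that attains both bounds, up to logarithmic factors, in every equilibrium. In particular, a policy with regret $O(\sqrt T)$ for one-time buyers has regret $\Omega(T^{3/4})$ already for $k=1$, which is worse than can be achieved without lotteries. Finally, if buyers may voluntarily show non-transferable receipts, an incentive compatible policy has regret $O(\sqrt{kT\log T})$.

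## 1 INTRODUCTION

We consider a seller who learns a valuation distribution from customers who may come back. Such customers know that their choices affect the prices they will later be offered.

A posted price reveals only whether a valuation exceeds it, and the minimax regret of posted prices is of order $T^{2/3}$, up to logarithms [1]. Dance and Zoeter [2] observed that a menu of lotteries runs many price experiments on one buyer. They called this a Schrödinger price experiment (SPE) and showed that, in the limit, it reveals valuations at no cost in revenue. Dai, Lin and Slivkins [3] and Zuo [4] have since obtained regret $\tilde O(\sqrt T)$ against myopic buyers with only two lotteries per menu.

For repeat buyers, Dance and Zoeter compute each buyer's menu from the other buyers' data. They point out that this requires reliable identification, and that incentive compatible (IC) learning is impossible without identification. This leaves open how much of the benefit of lotteries survives when the seller cannot recognize anyone and lets buyers manipulate.

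Much work on manipulation assumes that buyers discount the future [5, 6, 7]. Closest to our setting are Liu, Huang and Wang [8] and Abernethy *et al.* [9], who bound the number of appearances of each buyer. Following McSherry and Talwar [10], they use differential privacy to obtain upper bounds on lost revenue. Those bounds do not say whether protection against repeat buyers must cost anything when buyers turn out not to return.

### Contributions

Let $\mathrm{Reg}_0$ be a policy's worst-case regret when nobody returns. Let $\mathrm{Reg}_k$ be its worst-case equilibrium regret when each repeat buyer makes at most $k$ visits in expectation. Section 2 defines the model, in which buyers know the distribution and see the seller's history.

Our main result is that, for $k\ge1$ and $\sqrt T\le \mathrm{Reg}_0\le\min\{k^{1/3}T^{2/3},T/k\}$, the best achievable pairs satisfy

$$\mathrm{Reg}_0\cdot \mathrm{Reg}_k^{\,2}=\tilde\Theta(kT^2).$$

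Section 3 proves the lower bound. It covers all lottery policies, including those of [3, 4], and uses exact equilibria in which each buyer acts only in her own interest. The key step shows that a crowd of repeat buyers can hide a feature of the demand curve whenever the *total* cost of hiding it is below the stake of *one* member.

Section 4 gives the matching policy. Differential privacy alone does not suffice here, because buyers see each other's choices and may react to them. We show that Laplace noise in the *price* makes the equilibrium recursion monotone. Consequently a buyer's influence is never amplified by the reactions of later buyers.

Section 5 shows that identification need not be enforced. A small reward for each receipt makes it optimal for buyers to identify themselves, and restores regret $\tilde O(\sqrt T)$ for bounded $k$.

## 2 ANONYMOUS REPEAT BUYERS

**Model Definition.** Let $T\ge3$ and $L:=\ln T$. A *market* consists of a distribution $F$ on $[0,1]$, a number $n$ of *regulars*, and their total share $\rho\in[0,1]$ of the traffic. Put $\beta:=\rho/n$.

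At each time $t=1,\dots,T$ there is one visitor. She is any given regular with probability $\beta$. With probability $1-\rho$ she is a *passer-by*, who visits only once. Her valuation $v_t$ is drawn from $F$. All these draws are independent.

A *menu* is a finite list of options $a$, together with an arbitrary public announcement. Option $a$ gives the item with probability $z_a\in[0,1]$ for a price $p_a\in[-2,2]$. The option $(0,0)$ is always present. Options may be duplicated, so buyers can also send messages. The surplus from option $a$ is $u(v,a):=vz_a-p_a\in[-2,3]$.

The *history* $h_t$ lists the menus and choices before time $t$, but no identities. The seller commits to a *policy*, which maps each history to a distribution over menus. The policy may depend on $T$ and $k$, but not on the market.

Buyers know the market and the policy, and observe the history. Each maximizes her expected total surplus, without discounting. An *equilibrium* is a strategy profile that is sequentially rational at every decision point.

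For real $x$, let $S(x):=\mathbb P(v\ge x)$ and $r(x):=xS(x)$. Let $p^*\in[0,1]$ maximize $r$, and put $r^*:=r(p^*)$. The *regret* is $Tr^*$ minus the expected revenue. We define $\mathrm{Reg}_k$ as the supremum of the regret over all markets with $\beta T\le k$ and all their equilibria. Thus $\mathrm{Reg}_k$ is nondecreasing in $k$, and $\mathrm{Reg}_0$ concerns markets with only passers-by.

**Plain Equilibria.** Fix a rule $a^\circ(v)\in\arg\max_a u(v,a)$ for passers-by. It may depend on the history and menu, but not on the market. Set $V_{T+1}:=0$. Given history $h$ and menu $M$ at time $t$, put $Q(a):=V_{t+1}(h,M,a)$ and let every regular choose

$$a^*(v)\in\arg\max_a\,[u(v,a)+Q(a)].$$

Then define

$$V_t(h):=\mathbb E_{M,v}\big[\beta u(v,a^*(v))+\rho Q(a^*(v))+(1-\rho)Q(a^\circ(v))\big].\tag{1}$$

This is the expected future surplus of any one regular. By the one-shot deviation principle these strategies form an equilibrium, which we call *plain*. Plain equilibria exist for every policy and market.

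We need a form of Myerson's revenue bound [11] that allows for continuation values.

**Lemma 1** *Let $F$ be concentrated on $y_0<\dots<y_m$. Fix a menu and a real function $Q$ of its options, and let $a(v)$ maximize $u(v,a)+Q(a)$. Put $z_i:=z_{a(y_i)}$ and $z_{-1}:=0$. Then $z_i$ is nondecreasing in $i$, and*

$$\mathbb E\,p_{a(v)}\le\sum_{i=0}^m(z_i-z_{i-1})\,r(y_i)+\mathbb E\,Q(a(v))-Q(a^\circ(y_0)).$$

**Proof.** Let $U_i:=\max_a[u(y_i,a)+Q(a)]$. Comparing the choices of adjacent valuations gives

$$(y_i-y_{i-1})z_{i-1}\le U_i-U_{i-1}\le(y_i-y_{i-1})z_i.$$

Hence $z_i$ is nondecreasing. Summing the left inequality gives

$$p_{a(y_i)}-Q(a(y_i))=y_iz_i-U_i\le\sum_{l\le i}y_l(z_l-z_{l-1})-U_0.$$

Since $u(y_0,a^\circ(y_0))\ge0$, we have $U_0\ge Q(a^\circ(y_0))$. Now take expectations. □

## 3 LIMITS OF OPTIMAL LEARNING

Consider about $1/\Delta$ high prices, each of which appears to be $\Delta$ worse than a low price. A seller with regret $A$ can give them total weight $A/\Delta$, so some high price receives weight $O(A)$.

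If that price is in fact the best, buyers can conceal this by lowering a fraction $O(\Delta)$ of their valuations by $O(\Delta)$. This costs them $O(A\Delta^2)$ in total. One regular's stake in the low price is of order $k$, so we expect concealment when $\Delta$ is of order $\sqrt{k/A}$.

Two things need proof: that free riding does not defeat concealment, and that the seller cannot recover the loss by inducing regulars to overpay.

**Hard Markets.** Fix an integer $K\ge1$. Put $\Delta:=1/(40K)$ and $x_i:=\frac12+\frac i{2K}$ for $i=0,\dots,K$. Let $F_0$ be the distribution on $\{\frac14,x_0,\dots,x_K\}$ with $r(x_i)=\frac14-\Delta$ for all $i$. Its optimal revenue is $r(\frac14)=\frac14$. It has mass at least $\frac12$ at $\frac14$, and mass at least $(\frac14-\Delta)/(2K)\ge4\Delta$ at each $x_i$.

For $j=1,\dots,K$, obtain $F_j$ from $F_0$ by moving mass $4\Delta$ from $x_{j-1}$ to $x_j$. Its optimal revenue satisfies

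$$r_j^*\ge\tfrac14-\Delta+4\Delta x_j\ge\tfrac14+\Delta.$$

*Market 0* has distribution $F_0$ and only passers-by, who follow $a^\circ$. We write $\mathbb E_0$ for expectations in this market.

*Market $j$* has distribution $F_j$, $\rho=\frac12$ and $\beta T\le k$, and is in a plain equilibrium. We write $\mathbb E_j$ for expectations there, and put $s_j:=\mathbb E_jv-\frac14\in[0,\frac34]$.

At time $t$, let $z^\circ_t(v),p^\circ_t(v)$ be the probability and price of option $a^\circ(v)$. Define $z^*_t(v),p^*_t(v)$ likewise for $a^*(v)$. Put $w_{t,j}:=z^\circ_t(x_j)-z^\circ_t(x_{j-1})\ge0$. Unrolling (1) in market $j$ gives

$$W_j:=V_1/\beta=\sum_t\mathbb E_j\big[v_tz_t^*(v_t)-p_t^*(v_t)\big].$$

The next Lemma bounds this equilibrium quantity using only the seller's behaviour in market 0.

**Lemma 2** *For every policy,*

$$W_j\ge s_j\sum_t\mathbb E_0\,z^\circ_t(\tfrac14)-\frac1{20\beta K^2}\sum_t\mathbb E_0\,w_{t,j}.$$

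**Proof.** Draw $v$ from $F_j$ and define a disguised valuation $v'$. If $v=x_j$, set $v':=x_{j-1}$ with probability $8\Delta/F_j(\{x_j\})\le1$. In all other cases set $v':=v$. The equal mixture of the laws of $v$ and $v'$ is exactly $F_0$.

Fix a history and a menu. Write $u^*,u^\circ,u'$ for the surplus of valuation $v$ from options $a^*(v),a^\circ(v),a^\circ(v')$ respectively. Since $a^*$ is optimal, $u^*\le u^\circ$ and $\beta\le\frac12$,

$$\begin{aligned}
\beta u^*+\tfrac12Q(a^*(v))&=\tfrac12\big[u^*+Q(a^*(v))\big]-(\tfrac12-\beta)u^*\\
&\ge\tfrac12\big[u'+Q(a^\circ(v'))\big]-(\tfrac12-\beta)u^\circ\\
&=\beta u^\circ-\tfrac12(u^\circ-u')+\tfrac12Q(a^\circ(v')).
\end{aligned}$$

The option $a^\circ(\frac14)$ is available, so $u^\circ\ge(v-\frac14)z_t^\circ(\frac14)$.

The loss $u^\circ-u'$ vanishes unless $v'\ne v$, which has probability $8\Delta$. In that case it is at most $(x_j-x_{j-1})w_{t,j}$, because valuation $x_{j-1}$ weakly prefers $a^\circ(x_{j-1})$ to $a^\circ(x_j)$. The expected loss is therefore at most $w_{t,j}/(10K^2)$.

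Substituting into (1), at every history $h$,

$$V_t(h)\ge\mathbb E_M\Big[\beta s_jz_t^\circ(\tfrac14)-\frac{w_{t,j}}{20K^2}+\mathbb E_{v\sim F_0}V_{t+1}\big(h,M,a^\circ(v)\big)\Big].$$

In the last term, the history evolves exactly as in market 0. Iterating from $t=1$ to $T$ proves the claim. □

A seller might threaten worse menus unless visitors overpay. Such threats are limited because few participants can be pivotal, a principle familiar from public goods problems [12, 13].

**Lemma 3** *For every policy,*

$$\sum_t\mathbb E_j\,p_t^*(v_t)\le Tr_j^*-\Delta\sum_t\mathbb E_j\,z_t^*(\tfrac14)+9k\sqrt T.$$

**Proof.** Let $\sigma_t^2$ be the variance of $V_{t+1}(h_{t+1})$ given $h_t$ and the menu $M_t$. Conditioning further on an event of probability $\alpha$ changes its mean by at most $\sigma_t/\sqrt\alpha$. The visitor is a regular with probability $\frac12$. She is a passer-by with valuation $\frac14$ with probability at least $\frac14$. Hence

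$$\mathbb E_vQ(a^*(v))-Q(a^\circ(\tfrac14))\le(\sqrt2+2)\sigma_t.$$

As $r(\frac14)\le r_j^*-\Delta$, Lemma 1 gives

$$\mathbb E_v\,p_t^*(v)\le r_j^*-\Delta z_t^*(\tfrac14)+3.5\,\sigma_t.$$

Let $\bar u_t:=\mathbb E_vu(v,a^*(v))$, which is a function of $(h_t,M_t)$. By (1), $X_t:=V_t(h_t)+\beta\sum_{\tau<t}\bar u_\tau$ is a martingale. Its final value lies in $[-2k,3k]$, so

$$\sum_t\mathbb E_j\sigma_t^2\le\sum_t\mathbb E_j(X_{t+1}-X_t)^2=\operatorname{Var}X_{T+1}\le(2.5k)^2.$$

By Cauchy–Schwarz, $\sum_t\mathbb E_j\sigma_t\le2.5k\sqrt T$, and the claim follows. □

**Theorem 1** *There is a universal constant $c>0$ with the following property. If $0<k\le A$ and $kA\le T$, then every policy with $\mathrm{Reg}_0\le A$ has*

$$\mathrm{Reg}_k\ge c\,T\sqrt{k/A}.$$

**Proof.** Since $\mathrm{Reg}_k$ is nondecreasing in $k$, we may replace $k$ by $10^{-9}k$ at the cost of a constant factor. So assume $kA\le10^{-9}T$.

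Take $K:=\lceil10\sqrt{A/k}\rceil\le11\sqrt{A/k}$ and $n:=\lceil T/(2k)\rceil$. Then

$$\frac k{2T}\le\beta\le\frac kT\qquad\text{and}\qquad9k\sqrt T\le\frac{\Delta T}4.$$

Suppose that the regret is at most $\Delta T/100$ in each of markets $0,\dots,K$. We derive a contradiction, which proves $\mathrm{Reg}_k>T/(4000K)$ and hence the Theorem.

In market 0, Lemma 1 with $Q=0$ bounds the revenue from the menu at time $t$ by $\frac14-\Delta(1-z_t^\circ(\frac14))$. Therefore

$$\sum_t\mathbb E_0\big[1-z_t^\circ(\tfrac14)\big]\le\min\{A/\Delta,\ T/100\}.$$

Since $\sum_jw_{t,j}\le1-z_t^\circ(\frac14)$, some $j$ has $\sum_t\mathbb E_0w_{t,j}\le A/(\Delta K)=40A$. For this $j$, Lemma 2 gives

$$W_j\ge0.99\,s_jT-\frac{4AT}{kK^2}\ge s_jT-0.05\,T.\tag{2}$$

Now let $P^*:=\sum_t\mathbb E_jp_t^*(v_t)$ and $P^\circ:=\sum_t\mathbb E_jp_t^\circ(v_t)$. The revenue in market $j$ is $(P^*+P^\circ)/2$, and $P^\circ\le Tr_j^*$ by Lemma 1. Our supposition thus implies

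$$P^*\ge Tr_j^*-\Delta T/50\ge T/4.$$

Combining the first inequality with Lemma 3 gives $Z:=\sum_t\mathbb E_jz_t^*(\frac14)\le0.27\,T$. The valuation $\frac14$ has probability at least $\frac12$, so

$$W_j\le T\,\mathbb E_jv-\tfrac18(T-Z)-P^*\le s_jT-0.09\,T.$$

This contradicts (2). □

The proof applies to every plain equilibrium, so it does not rely on regulars breaking ties against the seller. It also makes no use of the size of the menus.

For a policy with $\mathrm{Reg}_0=\tilde O(\sqrt T)$, Theorem 1 and monotonicity in $k$ give

$$\mathrm{Reg}_k=\tilde\Omega\big(\min\{T,\ \sqrt k\,T^{3/4}\}\big)\qquad\text{for all }k>0.$$

## 4 A ROBUST LEARNING MECHANISM

Our policy first uses posted prices to find a revenue target and a fallback price, both of which are hard to manipulate. It then runs an SPE for as long as revenue keeps up with the target. Manipulation of the SPE can then do only limited harm.

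**Weighted SPE.** We combine the SPE of [2] with exponential weights. Given positive weights $\omega_1,\dots,\omega_T$ that sum to one, define options $a=0,\dots,T$ by

$$z_a:=\sum_{l\le a}\omega_l,\qquad\bar p_a:=\sum_{l\le a}\omega_l\,\frac lT.\tag{3}$$

A choice $a_t$ defines gains $\gamma_{t,l}:=(l/T)\mathbf 1\{a_t\ge l\}$, so that $\bar p_{a_t}=\langle\omega_t,\gamma_t\rangle$. We set $\omega_{t,l}\propto\exp(\eta\sum_{\tau<t}\gamma_{\tau,l})$. For every sequence of gains in $[0,1]^T$ and every $\tau$, these weights satisfy [14, Theorem 2.2]

$$\sum_{t\le\tau}\langle\omega_t,\gamma_t\rangle\ge\max_l\sum_{t\le\tau}\gamma_{t,l}-\frac L\eta-\frac{\eta\tau}8.\tag{4}$$

**Algorithm.** Assume $1\le k\le A/4$ and $\sqrt T\le A\le k^{1/3}T^{2/3}$. Let $\delta=2^{-J}$ satisfy $\sqrt{k/A}\le\delta<2\sqrt{k/A}$. Then

$$1\le J\le L,\qquad A\delta^2\ge k\ge1,\qquad A\le T\delta.$$

Define

$$\lambda:=4\delta L,\quad m_i:=\lceil A\delta2^i\rceil,\quad\epsilon_i:=11L2^{-i},\quad g_i:=(2i+1)\lambda+2\epsilon_i.$$

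We write $\mathrm{Lap}(b)$ for the law with density $e^{-|x|/b}/(2b)$. All noise is drawn independently. The first stage combines successive elimination [15] with the Laplace mechanism [16].

1. **Calibration.** Let $G_1:=\{0,\delta,2\delta,\dots,1\}$. In epoch $i=1,\dots,J$:
   - Announce $G_i$ and use each $q\in G_i$ exactly $m_i$ times, in a fixed order.
   - On each use, post the price $q+\xi$ clipped to $[-2,2]$, where $\xi\sim\mathrm{Lap}(\delta)$. Let $N_q$ count the resulting sales in this epoch.
   - At the end, compute scores $y_q:=q(N_q+\nu_q)/m_i$, where $\nu_q\sim\mathrm{Lap}(3k/\delta)$.
   - *Retain* $q$ if $y_q\ge\max_{q'}y_{q'}-g_i$. Set $G_{i+1}:=\{(q-2\lambda)^+:q\text{ retained}\}$.

   Let $\hat q$ have the highest score in epoch $J$. Announce the target $\theta:=y_{\hat q}-g_J$ and the fallback price $\hat p:=(\hat q-\lambda)^+$.

2. **Superposition.** Start the weighted SPE with $\eta:=\sqrt{8L/T}$. At each time, draw $\zeta$ uniformly from $(0,1/T)$ and offer option $a$ at price $\bar p_a-\zeta z_a$. If, after $\tau$ times in this stage, the sum of the chosen $\bar p_a$ is below $\tau\theta-3\sqrt{TL}$, go to Stage 3.

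3. **Fallback.** Post the price $\hat p-\zeta$, with a fresh $\zeta$ each time.

The policy stops at time $T$, whichever stage it has reached.

**Lemma 4** *In every equilibrium of every market with $\beta T\le k$, a Stage 1 visitor who faces price $P$ buys if $v>P+\delta$ and refuses if $v<P-\delta$. Visitors in Stage 3 are myopic.*

**Proof.** Define the *state* as the current stage or epoch and its starting time, together with:

- the set $G_i$ and the vector $N$ of counts so far, in Stage 1;
- $\theta$, $\hat p$ and the indices of the options chosen so far, in Stage 2;
- $\hat p$, in Stage 3.

The state is public and determines the policy's future behaviour. We show two things by backward induction. First, in every equilibrium, each regular's expected future surplus is the same function $V_t$ of the state. Second, within an epoch,

$$|V_t(N)-V_t(N+e_q)|\le\delta\quad\text{for all }N\text{ and all }q\in G_i,\tag{5}$$

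where $e_q$ is a unit vector. We allow all integer vectors $N$, since the policy's continuation is defined for all of them.

In Stages 2 and 3, the next state does not depend on $\zeta$ given the chosen option. The options have distinct probabilities $z_a$, and $\zeta$ acts as an atomless shift of the valuation. So the visitor almost surely has a unique best option, and $V_{t+1}$ determines $V_t$. In Stage 3 her choice does not affect the state, so she is myopic.

At the end of an epoch, before $\nu$ is drawn, the value has the form $\mathbb E\,\Psi(N+\nu)$ with $\Psi\in[-2k,3k]$. Shifting $\mathrm{Lap}(b)$ by one changes it by at most $1/(2b)$ in total variation. So (5) holds there, with bound $5\delta/6$. If the horizon ends during the epoch, the terminal value is zero and (5) is trivial.

Now suppose that (5) holds just after time $t$, and that $q$ is used at time $t$. Put $D:=V_{t+1}(N)-V_{t+1}(N+e_q)$, so that $|D|\le\delta\le\frac12$. Apart from ties, a regular buys exactly when $v-P>D$, and a passer-by buys exactly when $v-P>0$. This is the claimed behaviour.

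It remains to propagate (5). Let $Y:=v-q-\xi$, with tail $\Gamma(d):=\mathbb P(Y\ge d)$ and continuous density $\phi$. Clipping the price changes no decision, and ties have probability zero. Thus $V_t(N)=V_{t+1}(N)+H(D)$, where

$$H(d):=\mathbb E\big[(\beta Y-\rho d)\mathbf 1\{Y\ge d\}\big]-(1-\rho)\,d\,\Gamma(0)+C_q.$$

The constant $C_q$ accounts for clipping and does not depend on $d$ or $N$. Differentiating,

$$H'(d)=-\rho\Gamma(d)+(\rho-\beta)\,d\,\phi(d)-(1-\rho)\Gamma(0).$$

The density of $\mathrm{Lap}(\delta)$ at any point equals its smaller tail there, divided by $\delta$. Averaging over $v$ gives

$$\phi\le\min\{\Gamma,1-\Gamma\}/\delta,$$

whatever $F$ is. For $|d|\le\delta$, the first two terms of $H'$ therefore sum to a number in $[-\rho,0]$. Hence $-1\le H'(d)\le0$.

It follows that the map $(x,y)\mapsto x+H(x-y)$ has nonnegative partial derivatives summing to one on the convex strip $|x-y|\le\delta$. So it is 1-Lipschitz there in the maximum norm. For any $q'\in G_i$, the points

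$$\big(V_{t+1}(N),\,V_{t+1}(N+e_q)\big)\quad\text{and}\quad\big(V_{t+1}(N+e_{q'}),\,V_{t+1}(N+e_{q'}+e_q)\big)$$

lie in the strip and are at most $\delta$ apart. Their images are $V_t(N)$ and $V_t(N+e_{q'})$, which proves (5) at time $t$. □

The last step is an instance of the general link between monotone and nonexpansive maps [17].

**Lemma 5** *In every equilibrium of every market with $\beta T\le k$, the regret incurred in Stage 1 is $O(AL^2)$. Except with probability $3T^{-2}$, if Stage 1 is completed then*

$$r^*-2g_J\le\theta\le r^*\qquad\text{and}\qquad r(\hat p)\ge r^*-2g_J.\tag{6}$$

**Proof.** Call a completed epoch $i$ *good* if:

- every price noise satisfies $|\xi|<3\delta L$;
- every count noise satisfies $|\nu_q|\le9kL/\delta$;
- for each $q$, the frequencies of $\{v\ge q+\lambda\}$ and $\{v\ge q-\lambda\}$ among its $m_i$ uses are within $2L2^{-i}$ of their probabilities.

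Each noise condition fails with probability $T^{-3}$. Since $2^i\le1/\delta$, we have $m_i\ge A\delta^24^i\ge4^i$. By Hoeffding's inequality, each frequency condition fails with probability at most $2T^{-8}$. So all completed epochs are good except with probability $3T^{-2}$.

In a good epoch, Lemma 4 shows that a use of $q$ sells if $v\ge q+\lambda$ and does not sell if $v<q-\lambda$. Also $|\nu_q|/m_i\le9L2^{-i}$. Hence

$$r(q+\lambda)-\lambda-\epsilon_i\le y_q\le r(q-\lambda)+\lambda+\epsilon_i.\tag{7}$$

We use the inequality $r(x-d)\ge r(x)-d$, valid for $d\ge0$. Let $q_1$ be the largest point of $G_1$ not exceeding $(p^*-\lambda)^+$, and put $q_{i+1}:=(q_i-2\lambda)^+$. Then

$$r(q_i+\lambda)\ge r^*-(2i-1)\lambda.$$

Suppose that $q_i\in G_i$ and epoch $i$ is good. By (7),

$$r^*-2i\lambda-\epsilon_i\le y_{q_i}\le\max_qy_q\le r^*+\lambda+\epsilon_i.$$

So $q_i$ is retained, $q_{i+1}\in G_{i+1}$, and $|\max_qy_q-r^*|\le g_i$. Applying (7) again, every retained $q$ has

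$$r(q-\lambda)\ge r^*-2g_i.$$

By induction these statements hold as long as the epochs are good. Taking $i=J$ proves (6).

Next, let $q'=(q-2\lambda)^+$ with $q$ retained in epoch $i$. Then $r(q'+\lambda)\ge r^*-2g_i-\lambda$. This is immediate if $q\ge2\lambda$, and otherwise follows from $r(q-\lambda)\le\lambda$.

When $|\xi|<3\delta L$, a use of $q'$ earns at least $q'\mathbf 1\{v\ge q'+\lambda\}-\lambda$. Given that the earlier epochs were good, the expected regret at each time in epoch $i+1$ is therefore at most

$$2g_i+3\lambda+3T^{-3}\le3g_i+3T^{-3}.$$

Epoch $i$ lasts at most $4A2^i$ times, and $g_i\le12\delta L^2+22L2^{-i}$. The first epoch contributes regret $O(A)$, and the times following a bad epoch contribute $O(1)$ in expectation. The total is

$$O\Big(A+\sum_{i<J}A2^i\big(\delta L^2+L2^{-i}\big)\Big)=O(AL^2).\qquad\square$$

**Theorem 2** *There is a universal constant $C$ with the following property. If $1\le k\le A$ and $\sqrt T\le A\le k^{1/3}T^{2/3}$, then some policy has*

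$$\mathrm{Reg}_0\le CAL^2\qquad\text{and}\qquad\mathrm{Reg}_k\le CT\sqrt{k/A}\,L^2.$$

**Proof.** First let $k\le A/4$ and use the algorithm above. By Lemma 5, it suffices to bound the regret of Stages 2 and 3 when (6) holds.

Consider any market with $\beta T\le k$. If Stage 2 lasts $\tau$ times, it passed the test after $\tau-1$ times. The discounts $\zeta$ total at most one. So, whatever the buyers do, Stage 2 earns at least $\tau\theta-3\sqrt{TL}-2$. Each time in Stage 3 earns at least $r(\hat p)-1/T$ in expectation.

The regret of these stages is thus at most $2g_JT+O(\sqrt{TL})$. As $g_J=O(\delta L^2)$ and $\sqrt T\le A\le T\delta$, we obtain $\mathrm{Reg}_k=O(T\delta L^2)$.

Now consider a market with only passers-by. In Stage 2, a visitor with $v\ge l/T$ chooses some $a\ge l$. Counting time from the start of this stage and rounding $p^*$ down to the grid,

$$\max_l\sum_{t\le\tau}\gamma_{t,l}\ge\sum_{t\le\tau}p^*\mathbf 1\{v_t\ge p^*\}-1.$$

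By Hoeffding's inequality, except with probability $T^{-2}$, the sum on the right is at least $\tau r^*-\sqrt{3TL/2}$ for all $\tau$. Then (4) gives

$$\sum_{t\le\tau}\bar p_{a_t}\ge\tau r^*-\sqrt{3TL/2}-1-\sqrt{TL/2}\ge\tau r^*-3\sqrt{TL}.$$

Since $\theta\le r^*$, the test never fails, and Stage 2 has regret $O(\sqrt{TL})$. Hence $\mathrm{Reg}_0=O(AL^2)$.

Finally, if $k>A/4$, run Stage 2 alone without its test. The argument just given bounds $\mathrm{Reg}_0$, and the bound on $\mathrm{Reg}_k$ is trivial. □

Theorems 1 and 2 together give the frontier stated in Section 1. The bound on $\mathrm{Reg}_k$ remains valid if Stage 2 is omitted, leaving only posted prices. For constant $k$, taking $A=T^{2/3}$ then gives $\mathrm{Reg}_k=\tilde O(T^{2/3})$. Lotteries can lower $\mathrm{Reg}_0$ from there to $\tilde O(T^{1/2})$, but only by raising $\mathrm{Reg}_k$ to $\tilde\Omega(T^{3/4})$.

## 5 VOLUNTARY IDENTIFICATION

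We now let the seller issue a receipt at each visit. Receipts cannot be forged or transferred, and buyers cannot create extra visits. Before seeing her menu, a visitor may show any subset of her receipts. In particular, she can always pose as a newcomer.

Leaving out a buyer's own data, as in [2], is no longer enough. She could manipulate the weights and later withhold the receipts. We compensate her for this option by treating each receipt as a small chance of a free item.

**Receipt Mechanism.** Suppose the visitor shows a set $B$ of receipts.

1. The seller computes the exponential weights $\omega^{-B}$ from all earlier choices except those in $B$. He forms the options $(z_a,\bar p_a)$ of (3) from these weights.
2. With $f:=e^{-\eta|B|}$, he offers the options $(1-f+fz_a,\ f\bar p_a)$ for $a=0,\dots,T$. Choosing $(0,0)$ is recorded as $a=0$.

A buyer is *truthful* if she always shows all her receipts and chooses $a=\lfloor Tv\rfloor$.

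**Theorem 3** *For every sequence of visitors and valuations, being truthful maximizes a buyer's total surplus when the others are truthful, and gives her nonnegative surplus at each visit. With $\eta=\sqrt{L/((k+1)T)}$ and truthful buyers, the regret in every market with $\beta T\le k$ is at most $1+2\sqrt{(k+1)TL}$.*

**Proof.** Given $B$, the option $\lfloor Tv\rfloor$ maximizes current surplus, which is then

$$v-e^{-\eta|B|}\sum_l\omega_l^{-B}\min\{v,l/T\}\ge0.$$

Adding a receipt to $B$ multiplies each weight by a factor in $[e^{-\eta},e^{\eta}]$, and multiplies $f$ by $e^{-\eta}$. So it cannot lower this surplus.

At each visit, a buyer therefore obtains at most the best surplus from the menu for her full set of receipts. That menu depends only on the choices of the other buyers and on her number of visits. The others' truthful choices depend only on their valuations. So she cannot affect these upper bounds, and being truthful attains all of them.

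Suppose the visitor at time $t$ has $j_t$ receipts, and let $\omega_t$ be the weights computed from all earlier choices. She pays at least

$$e^{-2\eta j_t}\langle\omega_t,\gamma_t\rangle\ge\langle\omega_t,\gamma_t\rangle-2\eta j_t.$$

The sum $\sum_tj_t$ counts pairs of visits by the same buyer. Its expectation is $\binom T2n\beta^2\le kT/2$. Using (4) and rounding $p^*$ down to the grid, the regret is at most

$$1+\frac L\eta+\frac{\eta T}8+\eta kT\le1+2\sqrt{(k+1)TL}.\qquad\square$$

## 6 CONCLUSIONS

With anonymous repeat buyers, learning by lottery cannot be both optimal and robust. We determined the trade-off, $\mathrm{Reg}_0\cdot\mathrm{Reg}_k^2=\tilde\Theta(kT^2)$, for $k\ge1$ and $\sqrt T\le\mathrm{Reg}_0\le\min\{k^{1/3}T^{2/3},T/k\}$. For bounded $k$, voluntary receipts remove the conflict up to a logarithmic factor.

Three questions remain open. When $k\cdot\mathrm{Reg}_0$ is much larger than $T$, Lemma 3 no longer excludes policies that induce overpayment, and the frontier may change. Our lower bound assumes that buyers know the distribution and see the history, and less informed buyers may be cheaper to guard against. Finally, we have not determined the frontier for several items.
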